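# The Price of Hyperplanes in One-Bit Distributed Estimation Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sensors observe a $p$-dimensional parameter in independent Gaussian noise with a known common covariance, and each sends one bit to a fusion center (FC). We ask how many additional sensors are needed if every bit must indicate a side of a hyperplane. We show that hyperplane quantizers steered by sequential FC feedback can reproduce the output of any scheme with $N$ arbitrary one-bit quantizers, to any fixed accuracy in total variation. Let the per-sensor signal-to-noise ratio be at most $r^2$, with $r\ge1$. Then $O(r^{12}e^{r^2}N)$ hyperplanes suffice if the given scheme has a bounded number of feedback rounds, and a further factor $\log N$ suffices in general. These bounds do not depend on $p$. For large $N$ and $p$, the factor $e^{r^2}$ is necessary up to a power of $r$. We also show that $N+O(p\sqrt N+p\log^2(2pr))$ hyperplanes always suffice, and that order $p\sqrt N$ are necessary once $N$ and $r/\sqrt p$ exceed a constant. The upper bounds hold simultaneously for all inference problems with bounded loss.

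**Index Terms—** Adaptive sensing, comparison of experiments, distributed estimation, hyperplane, one-bit vector quantization.

## I. INTRODUCTION

When bandwidth limits a sensor to one bit, its quantizer is a subset of the observation space. For vector observations the choice of subsets is vast, and practical designs use half-spaces. Ribeiro and Giannakis [2] assigned $p$ hyperplanes to each sensor. Fang and Li [1] used one hyperplane per sensor, tuned the thresholds by FC feedback, and optimized the orientations under the Cramér–Rao bound. They adopted half-spaces for tractability, which leaves open how much better an unrestricted design can be.

Two kinds of answer are available. The first is local. The Fisher information of an arbitrary quantizer can be bounded [3], and for a scalar Gaussian mean, adaptive thresholds are asymptotically optimal among all one-bit schemes [4]. Such comparisons do not show that two schemes behave alike when the dimension is large relative to the network.

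The second kind treats one task at a time, such as mean estimation [5], [6], signal detection [7], or sparse estimation [8]. In [8], communication constraints and noisy linear measurements were found to give the same rates for sparse estimation. For a scalar mean without feedback, [9] quantifies the cost of limiting the number of intervals in a quantizer. We know of no earlier nonasymptotic comparison between hyperplanes and arbitrary quantizers that covers all tasks.

This paper gives such a comparison, in the sense of Le Cam [10]. We construct a hyperplane scheme whose processed output has nearly the law of a given scheme at every parameter value. The result is similar in spirit to the reduction of turnstile streaming algorithms to linear sketches [11], although the model and methods differ. Let $r^2\ge1$ bound the signal-to-noise ratio (SNR), and fix the accuracy.

1. **In unrestricted dimension, an arbitrary quantizer is worth $e^{r^2}$ hyperplanes in the worst case.** For large networks this is exact up to a power of $r$, and up to a factor $\log N$ if the given scheme has unlimited feedback (Theorems 1 and 3). At bounded SNR, one-bit inference and adaptive linear sensing therefore have the same sample complexity up to a logarithm (Corollary 1).
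2. **At high SNR, the transition occurs at $N\approx p^2$.** If $N\gg p^2+p\log^2(2pr)$, then $(1+o(1))N$ hyperplanes suffice. If $1\ll N\ll p^2$ and $r/\sqrt p$ exceeds a constant, hyperplanes can lose a factor of order $p/\sqrt N$ (Theorems 2 and 4).

Our hyperplane schemes use sequential feedback even when the given scheme uses none. The lower bounds allow them this feedback.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Z\sim\mathcal N(0,I_p)$. Gaussian smoothing is written $S_tf(x)=\mathbb Ef(x+\sqrt tZ)$. TV denotes total variation distance and KL denotes relative entropy.

Section II formulates the problem, and Section III converts hyperplane bits into linear measurements. Sections IV and V give the two constructions. Section VI discusses consequences, Section VII gives the lower bounds, and Section VIII concludes.

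## II. PROBLEM FORMULATION

Sensor $n$ observes
$$x_n=\theta+w_n,$$
where the $w_n$ are independent $\mathcal N(0,R)$ vectors and $R\succ0$ is known. The parameter satisfies $(\theta-\theta_0)^TR^{-1}(\theta-\theta_0)\le r^2$ for known $\theta_0$ and $r\ge1$. Invertible affine maps preserve half-spaces, so we take $R=I$ and
$$\theta\in\Theta_r=\{\theta\in\mathbb R^p:|\theta|\le r\}.$$

In a *one-bit scheme*, the FC draws a random seed, and sensor $n$ sends $b_n=1\{x_n\in\mathcal A_n\}$. The Borel set $\mathcal A_n$ depends measurably on the seed and on $b_1,\dots,b_{n-1}$. The *transcript* consists of the seed and the bits. Through the seed, this model includes randomized quantizers $f:\mathbb R^p\to[0,1]$. Such a quantizer sends 1 with probability
$$F(\theta)=S_1f(\theta).$$

A scheme has *$T$ rounds* if its sensors form $T$ consecutive groups and each $\mathcal A_n$ depends only on the seed and the bits of earlier groups. Thus $T=1$ means no feedback, and $T=N$ is no restriction. In a *hyperplane scheme*, $\mathcal A_n=\{x:c_n^Tx>\tau_n\}$, with $|c_n|=1$ or $c_n=0$.

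One scheme *$\varepsilon$-simulates* another if a function of its transcript is within $\varepsilon$ in TV of the other's transcript for every $\theta\in\Theta_r$. The function may not depend on $\theta$. We always take $0<\varepsilon\le1/2$.

Our object of study is $H_T(N,p,r,\varepsilon)$. It is the least $N'$ such that every $T$-round one-bit scheme with $N$ sensors is $\varepsilon$-simulated by a hyperplane scheme with $N'$ sensors and any number of rounds.

## III. LINEAR MEASUREMENTS FROM HYPERPLANE BITS

### A. Known Results

A *$q$-coin* is a source of independent Bernoulli($q$) bits. We use four published facts.

**(F1)** [12, Theorem 1] For known $A>0$ and $\delta\in(0,1)$, there is an algorithm that turns any $q$-coin with $Aq\le1-\delta$ into an $Aq$-coin. It uses at most $9.5A/\delta$ tosses per output on average. (For $A\le1$, simply toss with probability $A$ and otherwise output 0.)

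**(F2)** [13] Let $U,V$ be centered jointly Gaussian vectors whose coordinate pairs are i.i.d. with correlation $\rho$. If $1<s\le q$ and $\rho^2\le(s-1)/(q-1)$, then $\|\mathbb E[\psi(V)\mid U]\|_{L^q}\le\|\psi(V)\|_{L^s}$.

**(F3)** [14] If $V\sim\mathcal N(m,\Sigma)$, then $\operatorname{Var}\psi(V)\le\|\Sigma\|\,\mathbb E|\nabla\psi(V)|^2$. If $\psi$ is $s$-Lipschitz, then $\mathbb Ee^{\lambda(\psi(Z)-\mathbb E\psi(Z))}\le e^{\lambda^2s^2/2}$.

**(F4)** [15] A nonzero polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|Q|\le\delta\sqrt{\mathbb EQ^2})\le C\sqrt\delta$.

Hölder's inequality also gives, for $\psi\ge0$ and $q>1$,
$$S_t\psi(m)\le\exp\Big(\frac{|m-m'|^2}{2t(q-1)}\Big)\big(S_t(\psi^q)(m')\big)^{1/q}.\tag{1}$$

When sampling algorithms are composed, their expected costs multiply by Wald's identity. By Markov's inequality, aborting an algorithm at $1/\varepsilon$ times a bound on its expected cost changes its output law by at most $\varepsilon$.

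### B. Exact Conversion

A *measurement* along a unit vector $v$ is a fresh observation with law $\mathcal N(v^T\theta,1)$. A hyperplane bit is a function of one measurement. The next two lemmas give a converse.

**Lemma 1:** There is an algorithm that turns any $\Phi(a)$-coin with $|a|\le1/4$ into a $(1+a)/2$-coin, using at most $C$ tosses per output on average.

**Lemma 2:** Suppose $|v^T\theta-a_0|\le\rho$, with $a_0$ and $\rho\ge1$ known. Then a measurement along $v$ can be generated exactly from at most $C\rho^2$ hyperplane sensors on average.

*Proof:* See Appendix A. ∎

Lemma 1 is an instance of the simulation of analytic functions in [16]. The Poisson acceptance test behind Lemma 2 is familiar from exact simulation of diffusions [17].

## IV. HYPERPLANE DESIGN: ARBITRARY DIMENSION

**Theorem 1:** For all $N,p,T$ and $r\ge1$,
$$H_T(N,p,r,\varepsilon)\le C\,r^{12}e^{r^2}\,\varepsilon^{-3}\,N\,\min\{T,\log(2N/\varepsilon)\}.$$

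*Proof:* See Appendix E. ∎

This budget may be far smaller than $p$, so we cannot estimate $\theta$ and linearize around the estimate. Instead we measure the directions to which the quantizers are sensitive, with precision proportional to their accumulated sensitivity.

In this section and Appendices B–E, put
$$\eta=\frac1{\lceil6r^2\rceil},\qquad\Lambda=e^{r^2+1},\qquad\nu=\nu(f)=S_{1-\eta}\big((S_\eta f)^2\big)(0).$$

### A. Taming a Quantizer

An error in $F(\theta)$ matters most when $F(\theta)$ is near 0 or 1. Call $f$ *tame* if
$$\nu/2\le F(\theta)\le3/4\qquad\text{for all }\theta\in\Theta_r.$$

**Lemma 3:** Given $f$, an adaptive measurement procedure returns a random quantizer $f^*$ such that $f^*$ or $1-f^*$ is tame. For every $\theta\in\Theta_r$, we have $\mathbb E_\theta S_1f^*(\theta)=F(\theta)$, and the expected number of measurements is at most $Cr^6e^{r^2}$.

*Proof:* See Appendix B. ∎

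The procedure repeatedly fixes an influential direction, as in decision-tree regularity lemmas [18].

### B. Generating a Bit from Probes

Let $f$ be tame. If $\nu=0$, its bit is almost surely zero and needs no simulation. Otherwise set $B=4\sup_{\Theta_r}F$. Applying (1) to $S_\eta f$ with $q=2$ and $t=1-\eta$ gives $B^2\le16\Lambda\nu$.

An *ideal probe* is an observation with law $\mathcal N(F(\theta),B^2)$. Its sign is a $\Phi(a)$-coin, where $a=F(\theta)/B\in[\nu/(2B),1/4]$. We convert it in three steps.

1. Lemma 1 and complementation give a $(1-a)/2$-coin.
2. (F1) with $A=2$ and $\delta=\nu/(2B)$ gives a $(1-a)$-coin, hence an $a$-coin.
3. (F1) with $A=B$ and $\delta=1/4$ gives an $F(\theta)$-coin.

The number $K$ of ideal probes used for one output bit therefore satisfies
$$\mathbb EK\le CB^2/\nu\le C\Lambda.\tag{2}$$

### C. Multiscale Linearization

Let $g=S_{2\eta}f$ and $Y\sim\mathcal N(0,(1-2\eta)I)$. The *sensitivity matrix* of $f$ is
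$$\Delta=\nu^{-1}\,\mathbb E\big[\nabla g(Y)\nabla g(Y)^T+(\nabla^2g(Y))^2\big]\succeq0.$$
It does not depend on $\theta$.

A *decomposition* $\Pi=(\Pi_0,\dots,\Pi_J)$ is a list of orthogonal projections with sum $I$. Write $Q_j=\sum_{k\ge j}\Pi_k$. *Pilots* for $\Pi$ are independent vectors
$$z_j\sim\mathcal N(Q_j\theta,\ \eta2^{-j}Q_j),\qquad1\le j\le J.$$
To obtain $z_j$, average $2^j/\eta$ measurements along each vector of an orthonormal basis of the range of $Q_j$. Level 0 needs no measurements. Define
$$V(\Delta,\Pi)=\sum_{j\ge0}2^{-j}\,\theta^T\Pi_j\Delta\Pi_j\theta.$$

**Lemma 4:** We have $\operatorname{tr}\Delta\le d$, where $d=3/\eta^2$. From $f$, $\Pi$ and the pilots one can form a vector $\beta$ such that, for all $\theta\in\Theta_r$,
$$\mathbb E\big(F(0)+\beta^T\theta-F(\theta)\big)^2\le\Lambda\nu\,V(\Delta,\Pi),\qquad\mathbb E|\beta|^2\le\Lambda\nu/\eta.$$

*Proof:* See Appendix C. ∎

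### D. Pilot Allocation

Pilots can be shared among quantizers, even when later quantizers are not yet known.

**Lemma 5:** Let $0<h\le d$, and let matrices $\Delta_1,\dots,\Delta_N\succeq0$ of trace at most $d$ arrive in $T$ batches. There is a randomized rule that, when a batch arrives, gives each member $n$ a decomposition $\Pi^{(n)}$ and pilots for it. Its decisions do not depend on the measured values. For every fixed sequence of matrices, it uses at most $2Nd/(\eta h)$ measurements, and for $\theta\in\Theta_r$,
$$\sum_n\mathbb EV(\Delta_n,\Pi^{(n)})\le2hr^2\min\{T,\ 2+\log_2(Nd/h)\}.$$

*Proof:* See Appendix D. ∎

The sequential rule is a multilevel version of the residual accumulator used in online principal component analysis [19].

*Proposed strategy:* The FC draws the seed of the given scheme and treats each round as follows.

1. Determine the quantizers of the round from the bits simulated so far.
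2. Tame each quantizer by Lemma 3, noting whether its bit must be complemented.
3. Pass the sensitivity matrices to Lemma 5, and form a vector $\beta$ for each quantizer by Lemma 4.
4. Generate each bit as in Section IV-B, using *real probes* with law $\mathcal N(F(0)+\beta^T\theta,B^2)$.

A real probe is made by averaging $1+\lfloor|\beta|^2/B^2\rfloor$ measurements along $\beta$, rescaling, and adding independent noise. All measurements are generated by Lemma 2.

## V. HYPERPLANE DESIGN: ARBITRARY SNR

**Theorem 2:** For all $N,p,T$ and $r\ge1$,
$$H_T(N,p,r,\varepsilon)\le N+Cp\big(\varepsilon^{-2}\sqrt N+\log^2(2pr/\varepsilon)\big).$$

*Proof:* See Appendix F. ∎

*Proposed strategy:* A preliminary stage produces one pilot $z\sim\mathcal N(\theta,\sigma^2I)$, with $\sigma^2\le1/4$ of order $\varepsilon/\sqrt N$. Put $t=1-\sigma^2$. Quantizers that equal 0 or 1 almost everywhere are kept. For any other quantizer $f$, define $w=\Phi^{-1}(S_tf)$ and the affine function
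$$\ell(x)=\sqrt t\,\big[w(z)+\sigma^2\operatorname{tr}\nabla^2w(z)+\nabla w(z)^T(x-z)\big].\tag{3}$$

**Lemma 6:** We have $|\nabla\ell|\le1$. With $a=\Phi^{-1}(F(\theta))$,
$$\mathbb E_z(\ell(\theta)-a)^2\le C\sigma^4(1+|a|)^2.$$

*Proof:* See Appendix F. ∎

The sensor sends $1\{\ell(x)+\sqrt{1-|\nabla\ell|^2}\,\zeta>0\}$, where $\zeta\sim\mathcal N(0,1)$ comes from the seed. This is a hyperplane bit, and it equals 1 with probability $\Phi(\ell(\theta))$.

*Remarks:* After the preliminary stage, each quantizer is replaced by exactly one hyperplane, and no further rounds are added. The trace term in (3) cancels a bias that could otherwise grow like $\sigma^2\sqrt p$. The gradient bound on $w$ is classical [14], and the Hessian of $w$ was used to measure closeness to a half-space in [20].

## VI. DISCUSSIONS

### A. Consequences for Inference

Fix any set $\Theta\subseteq\Theta_r$, any action space, and any loss with values in $[0,1]$. An $\varepsilon$-simulation changes the risk of a decision rule by at most $\varepsilon$ at each $\theta$.

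Let $N_{\rm bit}(\delta)$, $N_{\rm hyp}(\delta)$ and $N_{\rm lin}(\delta)$ be the least positive numbers of arbitrary one-bit sensors, hyperplane sensors and measurements that achieve worst-case risk at most $\delta$. Feedback is allowed in all three cases.

**Corollary 1:** We have $\max\{N_{\rm bit}(\delta),N_{\rm lin}(\delta)\}\le N_{\rm hyp}(\delta)$, and
$$N_{\rm hyp}(\delta+\varepsilon)\le C\min\Big\{\frac{r^2}{\varepsilon}N_{\rm lin}(\delta),\ \frac{r^{12}e^{r^2}}{\varepsilon^3}N_{\rm bit}(\delta)\log\frac{2N_{\rm bit}(\delta)}\varepsilon\Big\}.$$

*Proof:* The first inequality follows from the definitions. The second follows from Lemma 2 and Theorem 1. ∎

At bounded SNR, every lower bound for adaptive linear sensing thus transfers to all one-bit schemes with a logarithmic loss. No convexity, sparsity or product structure is required of $\Theta$.

### B. Larger Alphabets and Unequal Noise

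An $M$-level quantizer can be imitated by rejection sampling, as in distributed simulation [21]. Choose one of its cells uniformly, ask a fresh sensor whether its observation lies there, and repeat until the answer is yes. The chosen cell has the correct law, and $M$ sensors are used on average. Hence any scheme with $N$ such quantizers is $2\varepsilon$-simulated by $H_{N_1}(N_1,p,r,\varepsilon)$ hyperplanes, where $N_1=\lceil MN/\varepsilon\rceil$.

A sensor with known covariance $R_n\succeq R$ acts as a randomized quantizer of an observation with covariance $R$. Both upper bounds therefore cover such sensors, provided that the simulating sensors have covariance $R$.

## VII. PERFORMANCE ANALYSIS

Both lower bounds are witnessed by schemes with identical quantizers and no feedback. They hold against hyperplane schemes with unlimited feedback.

### A. The Exponential Factor Is Necessary

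**Theorem 3:** If $r\ge1$, $N\ge Cr^2e^{r^2}$ and $p\ge Ne^{r^2}$, then
$$H_1(N,p,r,1/10)\ge c\,r^{-3}e^{r^2}N.$$

*Proof:* See Appendix G. ∎

For $N\ge Cr^2e^{r^2}$, Theorems 1 and 3 together give
$$c\,r^{-3}e^{r^2}\le\sup_p\frac{H_1(N,p,r,1/10)}N\le C\,r^{12}e^{r^2}.$$

### B. The Transition at $N\approx p^2$

**Theorem 4:** If $r\ge C\sqrt p$ and $N\ge C$, then
$$H_1(N,p,r,1/10)\ge c\,p\sqrt N.$$

*Proof:* See Appendix H. ∎

If in addition $\log^4(2pr)\le N\le p^2$, Theorems 2 and 4 show that $H_T(N,p,r,1/10)$ has exact order $p\sqrt N$ for every $T$.

## VIII. CONCLUSION

We compared hyperplanes steered by feedback with arbitrary one-bit quantizers in Gaussian noise of known covariance. The worst-case overhead over all dimensions is $e^{r^2}$, up to a power of $r$ and, for fully sequential schemes, a logarithm. At high SNR, the overhead is governed by $p/\sqrt N$.

Three questions remain open. We do not know whether the logarithm in Theorem 1 is needed, or whether feedback can be avoided there when $T=1$. We also do not have matching bounds for all triples $(N,p,r)$, in particular when $\log p\ll r^2\ll p$.

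## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Lemma 1.* Let $q=\Phi(a)\in[0.4,0.6]$ and $s=2q-1$. Multiply the coin by $4/3$ using (F1), complement, multiply by $3/2$, and complement again. Both products are at most $0.8$, so the expected cost is bounded. The result is a $(2q-1/2)$-coin, that is, a random sign with mean $2s$.

Now $a=G(s)$, where $G(s)=\Phi^{-1}((1+s)/2)$. Since $G(0)=0$ and $G'=\sqrt{\pi/2}\,e^{G^2/2}$, the Taylor coefficients $G_k$ at 0 are nonnegative. As $G$ is analytic on $(-1,1)$, Pringsheim's theorem shows that its series converges there. In particular, $\sum_kG_k2^{-k}=\Phi^{-1}(3/4)<1$.

With probability $G_k2^{-k}$, output the product of $k$ independent signs of mean $2s$. With the remaining probability, output a fair sign. The output has mean $G(s)=a$, and $G'(1/2)/2$ signs are used on average. ∎

*Lemma 2.* Put $a=(v^T\theta-a_0)/(4\rho)$. With a random threshold $\tau\sim\mathcal N(a_0,16\rho^2-1)$, the bit $1\{v^Tx>\tau\}$ is a $\Phi(a)$-coin. Lemma 1 then supplies $(1\pm a)/2$-coins.

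Draw $y$ from the density proportional to $e^{-y^2/2+|y|}$. Toss a $(1-a\operatorname{sgn}y)/2$-coin a Poisson($2|y|$) number of times, and accept $y$ if no toss gives 1. Given $y$, acceptance has probability $e^{-|y|+ay}$. The accepted value therefore has law $\mathcal N(a,1)$. Each trial has bounded expected cost and succeeds with probability at least $1/(2\sqrt e)$.

Let $\bar y$ be the mean of $\lceil16\rho^2\rceil$ accepted values. Then $a_0+4\rho\bar y$ is Gaussian with mean $v^T\theta$ and known variance at most 1. Adding independent noise completes the measurement. ∎

## APPENDIX B: PROOF OF LEMMA 3

Let $u_0=\exp(-12r^2/\eta^2)$. Call $f$ *bad* if $F(0)>u_0$ and some $\theta'\in\Theta_r$, called a witness, has $F(\theta')<F(0)/2$.

*A criterion.* Suppose neither $f$ nor $1-f$ is bad. By symmetry assume $u=F(0)\le1/2$. We show that $f$ is tame.

Since $1-f$ is not bad, $1-F\ge1/4$ on $\Theta_r$. If $u>u_0$, then $F\ge u/2\ge\nu/2$ there. If $u\le u_0$, then (F2) gives $\nu\le u^{2/(2-\eta)}\le u^{1+\eta/2}$. Also, (1) with $q=1+\eta/4$ gives $u\le e^{2r^2/\eta}F(\theta)^{1/q}$. Hence
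$$F(\theta)\ge u^{1+\eta/4}e^{-3r^2/\eta}\ge u^{1+\eta/2}\ge\nu.$$

*The procedure.* Start with $f_0=f$. While $f_k$ or $1-f_k$ is bad, choose a bad one and a witness $\theta'$. Take a measurement $y$ along $v=\theta'/|\theta'|$, and set
$$f_{k+1}(x)=f_k\big(yv+(I-vv^T)x\big).$$
Witnesses can be chosen measurably from a countable dense set. Since $f_k$ is constant along the earlier directions, we may project the witness onto their orthogonal complement. The directions are then orthonormal, and the procedure stops after $\tau\le p$ steps.

Put $f^*=f_\tau$. Under $\theta$, the sequence $S_1f_k(\theta)$ is a bounded martingale. This proves the identity for the mean.

*The cost under $\theta=0$.* Consider one step. Let $u$ and $u'(y)$ be the smoothed values at 0 of the chosen bad function before and after the step, and put $s=u'/u$. Then $\mathbb E_0s=1$, whereas $s$ has mean below $1/2$ when $y\sim\mathcal N(|\theta'|,1)$. Applying (1) with $q=2$ to $(1-s)_+$ gives $\mathbb E_0(1-s)_+^2\ge e^{-r^2}/4$. Therefore
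$$\mathbb E_0\sqrt s=1-\tfrac12\mathbb E_0(1-\sqrt s)^2\le1-\tfrac18\mathbb E_0(1-s)_+^2\le1-\kappa,\qquad\kappa=e^{-r^2}/32.$$

Let $n_k$ count the steps $i<k$ at which $f_i$, rather than $1-f_i$, was chosen. By the last display, and Jensen's inequality at the other steps,
$$(1-\kappa)^{-n_k}\sqrt{S_1f_k(0)}$$
is a nonnegative supermartingale starting at most at 1. Just before an $(n+1)$th counted step, it exceeds $(1-\kappa)^{-n}\sqrt{u_0}$. The maximal inequality, applied to this process and to its analogue for $1-f_k$, gives
$$\mathbb P_0(\tau>2n)\le2e^{-\kappa n}/\sqrt{u_0}.$$

*The cost under $\theta$.* The likelihood ratio of the observations is $\exp\sum_k(a_ky_k-a_k^2/2)$, where $a_k=v_k^T\theta$. Orthonormality gives $\sum_ka_k^2\le r^2$, so its second moment under $\theta=0$ is at most $e^{r^2}$. Thus
$$\mathbb P_\theta(\tau>2n)\le\min\{1,\ e^{r^2/2}\,\mathbb P_0(\tau>2n)^{1/2}\}.$$
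Summing over $n$ yields $\mathbb E_\theta\tau\le C(r^2+\log(1/u_0))/\kappa\le Cr^6e^{r^2}$. ∎

## APPENDIX C: PROOF OF LEMMA 4

*The trace.* With $\bar f=S_\eta f$,
$$\nabla g(x)=\eta^{-1/2}\,\mathbb E[\bar f(x+\sqrt\eta Z)Z],\qquad\nabla^2g(x)=\eta^{-1}\,\mathbb E[\bar f(x+\sqrt\eta Z)(ZZ^T-I)].$$
Bessel's inequality gives $|\nabla g|^2\le\eta^{-1}S_\eta(\bar f^2)$ and $\|\nabla^2g\|_F^2\le2\eta^{-2}S_\eta(\bar f^2)$. Since $\mathbb ES_\eta(\bar f^2)(Y)=\nu$, we obtain $\operatorname{tr}\Delta\le3/\eta^2$ and $\mathbb E|\nabla g(Y)|^2\le\nu/\eta$.

*A smoothing inequality.* Let $\psi$ be bounded and vector valued. Let $X\sim\mathcal N(m,\Sigma)$, with $|m|\le r$ and $0\preceq\Sigma\preceq\eta I$. Put $\Psi(x)=\mathbb E\psi\big(x+((1-2\eta)I-\Sigma)^{1/2}Z\big)$. We claim that
$$\mathbb E|\Psi(X)|^2\le\Lambda\,\mathbb E|\psi(Y)|^2.\tag{4}$$

It suffices to treat scalar $\psi$. Let $\bar\psi=S_{1-3\eta}\psi$ and $q=(1-\eta)/(2\eta)$. Jensen's inequality, (1) and (F2) give, in that order,
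$$\mathbb E\Psi(X)^2\le S_\eta(\bar\psi^2)(m)\le e^{r^2/(1-3\eta)}\big(S_\eta(|\bar\psi|^{2q})(0)\big)^{1/q}\le e^{r^2/(1-3\eta)}\,\mathbb E\psi(Y)^2.$$
In the last step the squared correlation is $\eta/(1-2\eta)=1/(2q-1)$. Finally, $r^2/(1-3\eta)\le r^2(1+6\eta)\le r^2+1$, which proves (4).

*The vector $\beta$.* For $j\ge1$ and $t\in[0,1]$, put
$$D_{j,t}=Q_{j+1}+t\Pi_j,\qquad\Sigma_{j,t}=\eta2^{-j}D_{j,t}^2,\qquad G_{j,t}(x)=\mathbb Ef\big(x+(I-\Sigma_{j,t})^{1/2}Z\big).$$
Define
$$\beta=\sum_{j\ge1}\beta_j,\qquad\beta_j=\Pi_j\int_0^1\nabla G_{j,t}(D_{j,t}z_j)\,dt.$$
We have $D_{j,t}z_j\sim\mathcal N(D_{j,t}\theta,\Sigma_{j,t})$ and $|D_{j,t}\theta|\le r$. Moreover, $G_{j,t}$ is the smoothing of $g$ with covariance $(1-2\eta)I-\Sigma_{j,t}$, so (4) applies to its derivatives. Write $v_j=\Pi_j\theta$.

*Bias.* Since $\mathbb E\nabla G_{j,t}(D_{j,t}z_j)=\nabla F(D_{j,t}\theta)$, we get $\mathbb E\beta_j^T\theta=F(Q_j\theta)-F(Q_{j+1}\theta)$. Summing gives $F(0)+\mathbb E\beta^T\theta=F(Q_1\theta)$. By (4) with $\Sigma=0$ and $\psi=v_0^T\nabla g$,
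$$\big(F(\theta)-F(Q_1\theta)\big)^2\le\int_0^1\big(v_0^T\nabla F(Q_1\theta+tv_0)\big)^2dt\le\Lambda\nu\,v_0^T\Delta v_0.$$

*Variance.* By (F3), and (4) with $\psi=(\nabla^2g)v_j$,
$$\operatorname{Var}(\beta_j^T\theta)\le\eta2^{-j}\int_0^1\mathbb E\big|\nabla^2G_{j,t}(D_{j,t}z_j)v_j\big|^2dt\le2^{-j}\Lambda\nu\,v_j^T\Delta v_j.$$
The $\beta_j$ are independent, so these variances add. Together with the bias, this gives the error bound.

The $\beta_j$ are also mutually orthogonal. Hence (4) with $\psi=\Pi_j\nabla g$ gives
$$\mathbb E|\beta|^2\le\Lambda\sum_j\mathbb E|\Pi_j\nabla g(Y)|^2\le\Lambda\nu/\eta.\qquad∎$$

## APPENDIX D: PROOF OF LEMMA 5

We give two rules and use the one with the smaller bound.

*Batch rule.* Let $M$ be the sum of the matrices in a batch. Let $\Pi_0$ be its spectral projection for $[0,2h]$, and $\Pi_j$ the one for $(2^jh,2^{j+1}h]$ when $j\ge1$. Use this decomposition and one set of pilots for the whole batch. The batch contributes
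$$\sum_j2^{-j}\theta^T\Pi_jM\Pi_j\theta\le2hr^2.$$
An eigenvector with eigenvalue $\lambda$ at level $j\ge1$ is measured $\sum_{k=1}^j2^k/\eta\le2\lambda/(\eta h)$ times. Summing over eigenvectors and batches proves both claims with the factor $T$.

*Sequential rule.* Maintain an orthogonal splitting $\mathbb R^p=\bigoplus_jE_j$, with projections $\Pi_j$, and matrices $M_j\succeq0$ supported on $E_j$. Initially $E_0=\mathbb R^p$ and all $M_j=0$. Let $m=\lceil d/h\rceil$. For each $\Delta_n$, repeat the following $m$ times.

1. Record the current decomposition.
2. Add $\Pi_j\Delta_n\Pi_j/m$ to $M_j$ for every $j$.
3. Diagonalize each $M_j$ in an orthonormal basis of $E_j$. For each basis vector $v$ with eigenvalue $\lambda>2^jh$, subtract $\lambda vv^T$ from $M_j$ and move the direction $v$ from $E_j$ to $E_{j+1}$. Store the mean of $2^{j+1}/\eta$ fresh measurements along $v$ as a coordinate of $z_{j+1}$.

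Choose $\Pi^{(n)}$ uniformly among its $m$ recorded decompositions.

The range of $Q_{j+1}$ changes only when a vector moves from level $j$ to level $j+1$, and that vector is orthogonal to the previous range. The vectors that have made this move therefore always form an orthonormal basis of that range. It follows that the coordinates stored by the time a decomposition is recorded are pilots for it.

Each increment in step 2 has norm at most $h$. A vector leaving level $j$ thus has $2^jh<\lambda\le2^{j+1}h$, and it costs at most $2\lambda/(\eta h)$ measurements. The removed eigenvalues, over all levels, sum to at most $\sum_n\operatorname{tr}\Delta_n\le Nd$. This proves the cost bound.

Summing all increments at level $j$ gives
$$\sum_n\mathbb E\big[\Pi_j^{(n)}\Delta_n\Pi_j^{(n)}\big]=M_j^{\rm final}+\sum_{v\text{ moved from }j}\lambda_vvv^T.$$
The terms on the right have mutually orthogonal ranges, so their sum has norm at most $2^{j+1}h$. Each level therefore contributes at most $2hr^2$ to $\sum_n\mathbb EV(\Delta_n,\Pi^{(n)})$. Level $j+1$ can be reached only if $2^jh<Nd$, so at most $2+\log_2(Nd/h)$ levels occur. ∎

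## APPENDIX E: PROOF OF THEOREM 1

Set
$$L=\min\{T,\ C_1r^2\log(2N/\varepsilon)\},\qquad h=\frac{c_1\varepsilon^2}{\Lambda r^2L}.$$
Here $c_1$ is a small absolute constant. Given $c_1$, take $C_1$ large enough that $2+\log_2(Nd/h)\le C_1r^2\log(2N/\varepsilon)$. The bound of Lemma 5 is then at most $2hr^2L$.

Fix $\theta\in\Theta_r$, and first suppose that measurements are available directly. Call the strategy of Section IV the *real procedure*. The *ideal procedure* is the same, except that it receives ideal probes. It still forms the pilots and the vectors $\beta_n$, and each probe is charged the cost of a real probe. By Lemma 3 and Section IV-B, its output has exactly the law of the given scheme.

Let $F_n,\nu_n,B_n,\Delta_n$ refer to the $n$th tamed quantizer. Quantizers with $\nu_n=0$ are given $\Delta_n=0$ and omitted from the sums below. Let $K_n$ be the number of probes used, and put
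$$e_n=F_n(0)+\beta_n^T\theta-F_n(\theta).$$

*Decoupling.* In the ideal procedure, the pilots have no influence on the tamed quantizers or the probes. Let $\mathcal G$ be generated by all its randomness except the pilot noise and the random choices of Lemma 5. Given $\mathcal G$, all $\Delta_n$ and $K_n$ are fixed, and the pilots have the law required by Lemma 4.

Write $V_n=\mathbb E[V(\Delta_n,\Pi^{(n)})\mid\mathcal G]$. Lemmas 4 and 5 give
$$\mathbb E[e_n^2\mid\mathcal G]\le\Lambda\nu_nV_n,\qquad\mathbb E[|\beta_n|^2\mid\mathcal G]\le\Lambda\nu_n/\eta,\qquad\sum_nV_n\le2hr^2L.$$
The quantities $V_n,\nu_n,B_n$ are determined before the probes for bit $n$ begin. We may therefore apply (2) conditionally. In the ideal procedure this yields
$$\mathbb E\sum_n\frac{K_ne_n^2}{2B_n^2}\le C\Lambda\,\mathbb E\sum_nV_n\le Cc_1\varepsilon^2,\tag{5}$$
$$\mathbb E\sum_nK_n\Big(1+\frac{|\beta_n|^2}{B_n^2}\Big)\le CN\Lambda/\eta.\tag{6}$$

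*Truncation.* By (6) and Lemma 3, taming and probing in the ideal procedure cost at most $Cr^6e^{r^2}N$ measurements on average. The pilots always cost at most $2Nd/(\eta h)\le Cr^8e^{r^2}\varepsilon^{-2}NL$. Abort both procedures before their total cost exceeds
$$m_*=C_2r^8e^{r^2}\varepsilon^{-2}NL.$$
For large $C_2$, the ideal procedure is aborted with probability at most $\varepsilon/3$.

*Comparison.* The two truncated procedures run the same algorithm and differ only in the conditional means of the probes. A probe for bit $n$ contributes $e_n^2/(2B_n^2)$ to the relative entropy. By the chain rule, $\mathrm{KL}(\text{ideal}\,\|\,\text{real})$ is at most the left side of (5). For small $c_1$, Pinsker's inequality bounds their TV distance by $\varepsilon/3$.

All expectations here are taken under the ideal law. In particular, the hypotheses of (F1) and Lemma 1 are never required of the real probes.

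Finally, generate the at most $m_*$ measurements by Lemma 2, with $a_0=0$ and $\rho=r$. Aborting at $Cr^2m_*/\varepsilon$ sensors adds at most $\varepsilon/3$ to the error. Since $L\le Cr^2\min\{T,\log(2N/\varepsilon)\}$, the theorem follows. ∎

## APPENDIX F: PROOFS OF LEMMA 6 AND THEOREM 2

*Lemma 6.* Put $G=S_tf=\Phi(w)$. For a unit vector $v$,
$$\sqrt t\,v^T\nabla G(x)=\mathbb E[f(x+\sqrt tZ)\,v^TZ]\le\phi(w(x)).$$
The inequality holds because, among $[0,1]$-valued functions of $Z$ with a given mean, the indicator of an upper tail of $v^TZ$ maximizes this expectation. Thus $|\nabla w|\le t^{-1/2}$, and $|\nabla\ell|\le1$.

Next we show that
$$\|\nabla^2w\|_F\le C(1+|w|).\tag{7}$$
Fix $x$. By symmetry assume $u=G(x)\le1/2$. For symmetric $A$ with $\|A\|_F=1$, the variable $Q=Z^TAZ-\operatorname{tr}A$ satisfies $\mathbb Ee^{|Q|/4}\le C$. Jensen's inequality under the density $f(x+\sqrt tZ)/u$ gives
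$$t\,|\operatorname{tr}(A\nabla^2G(x))|=|\mathbb E[f(x+\sqrt tZ)Q]|\le4u\log(C/u)\le C(1+|w|)\phi(w).$$
The last step uses $u=\Phi(-|w|)$ and the standard Gaussian tail bounds. Now (7) follows from $\nabla^2w=\nabla^2G/\phi(w)+w\nabla w\nabla w^T$.

Write $z=\theta+\sigma Z$ and $W=w(\theta+\sigma Z)$, with Hermite expansion $W=\mu+\sum_{k\ge1}W_k$. As a function of $Z$, $W$ is $s$-Lipschitz, where $s^2=\sigma^2/t\le1/3$. At $x=\theta$, the bracket in (3) equals $W+\mathcal LW$, where $\mathcal L$ is the Ornstein–Uhlenbeck generator. Since $\mathcal LW_k=-kW_k$,
$$\mathbb E(W+\mathcal LW-\mu)^2\le\sum_{k\ge2}k(k-1)\mathbb EW_k^2=\sigma^4\,\mathbb E\|\nabla^2w(z)\|_F^2\le C\sigma^4(1+|\mu|)^2.\tag{8}$$

It remains to compare $\mu$ with $a$, where $\Phi(a)=F(\theta)=\mathbb E\Phi(W)$. By symmetry assume $\mu\le0$. Recall that $-1\le(\log\Phi)''\le0$, so $\lambda=(\log\Phi)'(\mu)$ lies in $[1/2,1+|\mu|]$. Jensen's inequality, the tangent bound $\Phi(W)\le\Phi(\mu)e^{\lambda(W-\mu)}$, and (F3) give
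$$-s^2/2\le\log\Phi(a)-\log\Phi(\mu)\le\lambda^2s^2/2.$$
The left inequality implies $a\ge\mu-s^2$. The right one implies $a\le\mu+\lambda s^2$, because
$$\log\Phi(\mu+\lambda s^2)-\log\Phi(\mu)\ge\lambda^2s^2-\lambda^2s^4/2>\lambda^2s^2/2.$$
Hence $|a-\mu|\le s^2(1+|\mu|)$, and so $1+|\mu|\le\frac32(1+|a|)$. Combining these bounds with (8) and $1-\sqrt t\le\sigma^2$ proves the lemma. ∎

*Theorem 2.* We first locate each coordinate $\theta_k$ by bisecting $[-r,r]$ a total of $\lceil\log_2r\rceil$ times. Each step follows the majority of $C\log(2pr/\varepsilon)$ sensors thresholded at the midpoint.

If $\theta_k$ is within 1 of the midpoint, either half is within distance 1 of $\theta_k$. Otherwise the majority errs with probability at most $\varepsilon/(3pr)$. With probability at least $1-\varepsilon/3$, every final midpoint is therefore within 2 of its coordinate.

Next take $K=\lceil C_1\sqrt N/\varepsilon\rceil\ge4$ measurements of each coordinate by Lemma 2 with $\rho=2$, aborting at $CpK/\varepsilon$ sensors. The vector $z$ of sample means is within $2\varepsilon/3$ in TV of $\mathcal N(\theta,\sigma^2I)$, where $\sigma^2=1/K$. It remains to show that an exact pilot gives error at most $\varepsilon/3$.

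Condition on the seed of the given scheme. Let $P$ be the law of $(z,b_1,\dots,b_N)$ when the bits follow that scheme independently of $z$. Let $P'$ be the law under the proposed strategy. Given $z$ and the earlier bits, $b_n=1$ has probability $\Phi(a_n)$ under $P$ and $\Phi(a_n+e_n)$ under $P'$, where $e_n=\ell_n(\theta)-a_n$. Deterministic bits are reproduced exactly and can be ignored. Since the $n$th quantizer is independent of $z$ under $P$, Lemma 6 gives
$$\mathbb E_P\sum_n\frac{e_n^2}{(1+|a_n|)^2}\le CN\sigma^4.\tag{9}$$

Call step $n$ *large* if $|e_n|>(1+|a_n|)/10$. At any other step, the conditional relative entropy is at most
$$\frac{(\Phi(a_n)-\Phi(a_n+e_n))^2}{\Phi(a_n+e_n)\Phi(-a_n-e_n)}\le Ce_n^2(1+|a_n|)\,e^{-0.2a_n^2+|a_n|}\le\frac{Ce_n^2}{(1+|a_n|)^2}.$$
Here we used that every point between $a_n$ and $a_n+e_n$ has modulus between $0.9|a_n|-0.1$ and $1.1|a_n|+0.1$.

Let $P''$ follow $P$ at large steps and $P'$ at the others. By (9), both $\mathrm{KL}(P\|P'')$ and $P(\text{some step is large})$ are at most $CN\sigma^4$. The laws $P''$ and $P'$ agree until the first large step. Therefore
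$$\mathrm{TV}(P,P')\le2\,\mathrm{TV}(P,P'')+P(\text{some step is large})\le C\sqrt N\sigma^2+CN\sigma^4.$$
This is at most $\varepsilon/3$ for large $C_1$. ∎

## APPENDIX G: PROOF OF THEOREM 3

Let $q=\Phi(-2r)$ and $q_1=\Phi(-r)$. For $r\ge1$,
$$ce^{-2r^2}/r\le q\le e^{-2r^2}/r,\qquad q_1-q\ge ce^{-r^2/2}/r.$$
Put $m=\lfloor c_0Ne^{r^2}/r\rfloor\le p$, where $c_0$ is a small constant fixed below. The hypothesis on $N$ ensures that $\alpha=(mq)^{-1/2}\le1$. We test $\theta=0$ against the alternatives $\theta^{(1)},\dots,\theta^{(m)}$, where $\theta^{(j)}$ is $r$ times the $j$th coordinate vector.

*An unrestricted test.* Let $K(x)$ count the entries among the first $m$ coordinates of $x$ that exceed $2r$. Put $\chi(s)=1+s(e^{i\alpha}-1)$. The mean of $e^{i\alpha K}$ is $\chi(q)^m$ under $\theta=0$, and $\chi(q)^{m-1}\chi(q_1)$ under every alternative. Since $|\chi(q)|^2\ge1-q\alpha^2=1-1/m$, these means differ in modulus by at least $c\alpha(q_1-q)$.

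For a suitable phase $\omega$, the quantizer $f=\frac12(1+\cos(\alpha K-\omega))$ therefore satisfies
$$F(\theta^{(j)})-F(0)\ge c\sqrt{e^{r^2}/(rm)}\ge4/\sqrt N\qquad\text{for all }j,$$
provided $c_0$ is small. Give this quantizer to all $N$ sensors. By Chebyshev's inequality, thresholding the mean of the bits gives a test with all error probabilities at most $1/10$.

*Hyperplane tests.* A $1/10$-simulation with $N'$ hyperplanes yields a test with errors at most $1/5$. Its transcript laws thus satisfy $\mathrm{TV}(P_0,P_j)\ge3/5$, and Pinsker's inequality gives $\mathrm{KL}(P_0\|P_j)\ge1/2$.

We now average over $j$, as is standard in adaptive sensing [22]. By the chain rule and data processing,
$$\frac m2\le\sum_{j=1}^m\mathrm{KL}(P_0\|P_j)\le\frac{r^2}2\,\mathbb E_0\sum_{n=1}^{N'}\sum_{j=1}^mc_{n,j}^2\le\frac{r^2N'}2.$$
Hence $N'\ge m/r^2\ge cr^{-3}e^{r^2}N$. ∎

## APPENDIX H: PROOF OF THEOREM 4

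Choose absolute constants $c_1,C_1$ such that, for every $p$, the norm $|Z|$ lies with probability at least $0.99$ in
$$J=\big[\max\{c_1,\sqrt p-C_1\},\ \sqrt p+C_1\big].$$
The hypothesis on $r$ ensures that $J\subseteq[0,r]$.

*An unrestricted estimator.* Every sensor sends $1\{|x|^2>2p\}$. Then $F(\theta)=G(|\theta|)$ for a function $G$. Let $U\sim\chi^2_{p-1}$, with $U=0$ if $p=1$, and put $y=\sqrt{2p-U}$ on the event $U<2p$. Conditioning on $U$ gives
$$G'(s)=\mathbb E\big[\phi(y-s)(1-e^{-2ys});\ U<2p\big].$$

The median of $U$ is at most its mean, and its variance is at most $2p$. So the event $p-4\sqrt p\le U\le p$ has probability at least $1/4$. On this event, $\sqrt p\le y\le\sqrt p+2$. It follows that $G'\ge c$ on $J$.

Choose $\hat s\in J$ so that $G(\hat s)$ is closest to the mean of the bits. Whenever $|\theta|\in J$, Chebyshev's inequality shows that
$$\big|\hat s^2-|\theta|^2\big|\le C\sqrt{p/N}\tag{10}$$
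with probability at least $0.9$.

*Hyperplane estimators.* A $1/10$-simulation with $N'$ hyperplanes achieves (10) with probability at least $0.8$ whenever $|\theta|\in J$. Under the prior $\theta\sim\mathcal N(0,I)$, it therefore succeeds with probability at least $3/4$.

Reveal the seed and the unquantized values $c_n^Tx_n$ to the FC. Each $c_n$ is determined by the seed and the earlier values, so the posterior is Gaussian with covariance
$$\Sigma=\Big(I+\sum_nc_nc_n^T\Big)^{-1}.$$
Since $\operatorname{tr}\Sigma^{-1}\le p+N'$, Jensen's inequality bounds the posterior variance of $|\theta|^2$ below by
$$2\operatorname{tr}\Sigma^2\ge2p^3/(p+N')^2.$$
Applying (F4) conditionally to $|\theta|^2-\hat s^2$ gives
$$\frac34\le C\Big(\frac{p+N'}{p\sqrt N}\Big)^{1/2}.$$
Thus $p+N'\ge cp\sqrt N$, and the theorem follows for $N\ge C$. ∎
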